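# Replacing Client State with a Biased Global Optimiser in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cross-device Federated Learning (FL), a client may take part only once, and the server may see only the sum of the uploads. We prove that optimiser statistics computed from this sum, and held fixed during local training, suffice for near-optimal acceleration on convex problems. Our algorithm, Federated Global Biased Proximal (FedGBP), uses these statistics to shape a local proximal term. Consider $G$-Lipschitz losses on a ball of radius $D$ in the maximum norm or the spectral norm. After $T$ rounds with $S$ new clients each, the error is
$$\tilde O\Big(\frac{GD}{T}+\frac{D\operatorname{tr}\Sigma^{1/2}}{\sqrt{ST}}\Big),$$
where $\Sigma$ is the second moment of the uploaded gradients. The second term has the form of the guarantee for centralised AdaGrad or one-sided Shampoo on all $ST$ clients. The first removes a square root of the dimension from the rates of Euclidean methods. We then show that, in every norm, clients that are seen once need only download the model and one further vector, with constants governed by the UMD constant of the norm. Lower bounds show that client state and individually visible uploads cannot improve the worst-case rate of FedGBP by more than logarithmic factors.

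## 1 Introduction

FL trains a shared model on data that stay with their owners. In the cross-device scenario [2], three constraints shape the design of an algorithm.

- **Clients have no state.** Most devices are never sampled twice, so they cannot maintain the control variates or dual variables used to correct client drift.
- **Only the average is visible.** Secure aggregation hides individual uploads, and upload bandwidth is scarce.
- **The geometry is not Euclidean.** Sparse features and weight matrices favour optimisers such as AdaGrad [6] and Shampoo [7], which are suited to the maximum and spectral norms.

Mills et al. [1] proposed FedGBO to work within these constraints. Clients download a model and a set of optimiser statistics, keep the statistics fixed, and upload one vector. The server updates the statistics from the averaged gradient, which is *biased* because it is evaluated at the drifted local models. Their analysis covers momentum SGD and shows no gain from local training. They also suggest combining adaptive optimisers with modified local objectives.

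This leaves a basic question. Can a global statistic, computed only from averaged biased gradients, do the work of client state? We show that for convex Lipschitz losses it can.

**Table 1.** Worst-case error for $x\in\mathbb R^d$ with $\|x\|_\infty\le D$ and $\|\nabla f_i\|_1\le G$, in units of $GD$ and omitting logarithms.

| Algorithm | Client state | Download | Upload | Error |
|---|---|---|---|---|
| Minibatch AdaGrad [6] | No | $x$ | one vector | $\sqrt{d/T}$ |
| Euclidean primal-dual [13] (full participation) | Yes | $x$ | one vector | $\sqrt d/T$ |
| Euclidean smoothing [14] | No | $x$ | one vector | $\sqrt d/T+\sqrt{d/(ST)}$ |
| **FedGBP** | No | $x,\ s$ | one vector | $1/T+\sqrt{d/(ST)}$ |
| Lower bound (large $d$) | Allowed | anything | polynomially many bits | $1/T+\sqrt{d/(ST)}$ |

Our contributions are as follows.

1. We propose FedGBP, which has the communication pattern of FedGBO. It reaches accuracy $\varepsilon$ in $\tilde O(GD/\varepsilon)$ rounds, contacts each client once, and adapts to unknown gradient second moments (Theorem 1).
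2. We prove that the same communication pattern gives a $1/T$ optimisation error in **every** norm, with a constant depending only on its UMD constant (Theorem 2).
3. We give lower bounds for both terms of Theorem 1. They allow stateful clients and arbitrary messages (Theorem 3).

Section 2 reviews earlier work, Section 3 describes FedGBP, and Sections 4 and 5 state the upper and lower bounds. Section 6 concludes, and all proofs are in Appendix A.

## 2 Related Work

Adaptive optimisers have been placed on the server [3], frozen on the clients [1], [4], [9], and run locally [10]. Recent work also treats non-smooth losses [11]. SCAFFOLD [5] corrects drift with client state, and FedProx [8] limits it with a fixed Euclidean proximal term. We know of no earlier federated adaptive method with a $1/T$ guarantee for Lipschitz losses in the maximum or spectral norm.

In Euclidean geometry, the $1/T$ rate is understood. Arjevani and Shamir [12] proved a lower bound for a class of span-restricted algorithms. The rate is attained with dual variables on the clients [13], or without them by smoothing and acceleration [14]. The latter approach needs a strongly convex regulariser of small range, which does not exist on the cube.

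Sherman [15] overcame this obstacle for bilinear games by area convexity, and Jambulapati and Tian [16] extended it to box-spectraplex games. Our proximal term is modelled on Sherman's regulariser, and Lemma 5 uses his device of a doubled step. In those methods, the primal step needs the *magnitudes* of the dual variables. These cannot be recovered from a sum of signed client gradients. Our server never sees them.

The server in FedGBP is optimistic mirror descent [18], with a matrix version of the movement-based AdaGrad rule of Ene, Nguyen and Vladu [17]. Treating acceleration as a game between two learners follows [19].

Foster, Rakhlin and Sridharan [20] connected adaptive regret to the UMD property, using random signs. Lemma 4 is a variant of a construction by Kalton, Konyagin and Veselý [21]. The passage from Bayesian to worst-case guarantees is standard in online learning [22].

## 3 The FedGBP Algorithm

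### 3.1 Algorithm Design

We minimise $F(x)=\mathbb E_i f_i(x)$ over $\mathcal B=\{x:\|x\|\le D\}$, and $x^*$ denotes a minimiser. Each round draws $S$ clients independently from the population.

The model is a block-diagonal $p\times q$ matrix, with one block for each layer or parameter group. The norm $\|\cdot\|$ is the largest singular value, and its dual $\|\cdot\|_*$ is the nuclear norm. In the *coordinate-wise case*, all blocks are $1\times1$ and these are the $\ell_\infty$ and $\ell_1$ norms on $\mathbb R^d$.

Put $n=p+q$ and define
$$A(x)=\begin{pmatrix}0&x\\x^\top&0\end{pmatrix},\qquad \operatorname{smax}(P)=8\ln\operatorname{tr}e^{P/8},\qquad \|z\|_H^2=\operatorname{tr}\big(HA(z)^2\big).$$
Then $\lambda_{\max}(A(x))=\|x\|$. The gradient $\nabla\operatorname{smax}(P)=e^{P/8}/\operatorname{tr}e^{P/8}$ is positive definite with trace one. The adjoint $A^*$ maps such matrices into the unit ball of $\|\cdot\|_*$.

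The algorithm and the proofs of Theorems 1 and 2 use units in which $D=1$ and $G=1/2$. These are obtained by replacing $f_i$ with $f_i(D\,\cdot)/(2GD)$.

> **Algorithm 1: FedGBP**
>
> **input:** $x_0=w_0=\hat g_0=0$, $H_1=I/n$, $Q_1=0$
>
> **for** round $t=1,\dots,T$:
>
> 1. Set $z_t=\arg\min_{z\in\mathcal B}\ \langle\hat g_{t-1},z\rangle+\frac12\|z-w_{t-1}\|_{H_t}^2$ and $x_t=(1-\frac1t)x_{t-1}+\frac1t z_t$.
> 2. Each of $S$ new clients downloads $(x_t,Q_t)$ and trains a local model
> $$u_{i,t}\in\arg\min_u\ t f_i(u)+\operatorname{smax}\big(tA(x_t-u)-Q_t\big).\tag{1}$$
> 3. It uploads $g_{i,t}=A^*\nabla\operatorname{smax}\big(tA(x_t-u_{i,t})-Q_t\big)$. The server receives only the average $\hat g_t$.
> 4. Set $w_t=\arg\min_{z\in\mathcal B}\ \langle\hat g_t,z\rangle+\frac12\|z-w_{t-1}\|_{H_t}^2$ and $a_t=z_t-w_t$.
> 5. Set $H_{t+1}=\big(H_t^2+\frac14H_tA(a_t)^2H_t\big)^{1/2}$ and $Q_{t+1}=Q_t+A(a_t)^2$.
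>
> **output:** $x_T$

Step 3 plays the role of the inverse step of FedGBO. By the optimality condition of (1), it recovers a subgradient of $f_i$ at the local model from the displacement. The matrices $H_t$ and $Q_t$ have the same block shapes as Shampoo's preconditioners.

In the coordinate-wise case, $Q_t$ is described by a vector $s$ with $s_j=\sum_{r<t}a_{r,j}^2$. The proximal term becomes
$$8\ln\sum_j 2e^{-s_j/8}\cosh\big(t(x_{t,j}-u_j)/8\big).$$
Steps 1 and 4 are then clipped coordinate updates. When no clipping occurs, $H_t^2$ grows by $(\hat g_{t,j}-\hat g_{t-1,j})^2/16$ in coordinate $j$. This is AdaGrad applied to changes in the averaged biased gradient.

### 3.2 Reducing Client Drift

Comparing $u_{i,t}$ with $x_t$ in (1) gives $\|u_{i,t}-x_t\|\le 2(\|Q_t\|+8\ln n)/t$. Lemma 3 bounds $\|Q_t\|$ by logarithmic factors, so local models stay close to the global one.

The statistic acts in the opposite direction to its use in FedGBO. Where the averaged gradient has fluctuated, $s_j$ is large and the local penalty is *weaker*. Clients absorb more of the fluctuation in that coordinate, which steadies the uploads. This effect cancels the stability term in the server's regret, and the cancellation gives the $1/T$ rate.

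## 4 Convergence Analysis

**Assumption 1** (Convexity). *Each $f_i$ is finite and convex, depends measurably on $i$, and $F$ is finite.*

**Assumption 2** (Gradient magnitude). *Each $f_i$ is $G$-Lipschitz with respect to $\|\cdot\|$.*

Under these assumptions, the objective in (1) is coercive, so it has a minimiser.

### 4.1 Coordinate-wise and Spectral Geometry

Let $\Sigma=\frac1T\sum_{t=1}^T\mathbb E[g_{i,t}g_{i,t}^\top]$, measured in the original units. Let $\ell=\ln(2nT)$. Put $k=1$ in the coordinate-wise case and $k=2$ otherwise.

**Theorem 1** (Convergence of FedGBP). *Under Assumptions 1 and 2, for all $S,T\ge1$,*
$$\mathbb E F(x_T)-F(x^*)\le\frac{56\,\ell^k\,GD}{T}+\frac{8\,\ell^{k/2}D\operatorname{tr}\Sigma^{1/2}}{\sqrt{ST}}.\tag{2}$$

The same bound holds when only the differences between clients are bounded.

**Corollary 1** (Bounded dissimilarity). *Replace Assumption 2 by the assumption that each $f_i-F$ is $G$-Lipschitz on $\mathcal B$. Restrict (1) to $u\in\mathcal B$, and output the average of the last round's local models. Then (2) holds for this output.*

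- **Relation to the centralised rate.** The last term of (2) has the form of the bound for AdaGrad [6] or one-sided Shampoo [23] with $ST$ samples. The algorithm does not need to know $\Sigma$. Under Assumption 2, $\operatorname{tr}\Sigma^{1/2}\le G\sqrt p$.
- **Sparse features.** In the coordinate-wise case, suppose $|\partial_jf_i|\le\gamma_{ij}$ everywhere, and put $\sigma_j^2=\mathbb E_i\gamma_{ij}^2$. Then $\operatorname{tr}\Sigma^{1/2}\le\sum_j\sigma_j$. A linear model with $\ell_1$-normalised bag-of-words features and a 1-Lipschitz loss has $G=1$, whatever the vocabulary size.
- **Effect of local training.** In Corollary 1, the Lipschitz constant of $F$ does not appear. Communication depends only on heterogeneity.
- **Inexact local training.** Under Assumption 2, solving (1) to objective accuracy $\delta$, in normalised units, adds at most $6GD\sqrt\delta$ to (2).

### 4.2 Arbitrary Norms

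Now let $\|\cdot\|$ be any norm on $\mathbb R^d$. Let $\beta\ge1$ be the least constant such that
$$\mathbb E\Big\|\sum_{r=1}^N v_r(M_r-M_{r-1})\Big\|^2\le\beta^2\,\mathbb E\|M_N\|^2\tag{3}$$
for all martingales on finite probability spaces and all predictable $v_r\in[-1,1]$. Up to an absolute factor, $\beta$ is the UMD constant of the norm [24].

Let $\rho_m$ be the supremum of $\big(\mathbb E\|\frac1m\sum_{r\le m}e_r\|_*^2\big)^{1/2}$ over martingale differences with $\|e_r\|_*\le1$. This quantity governs centralised mirror descent with $m$ samples [25].

**Theorem 2** (Stateless clients in every norm). *For every norm and all $S,T\ge1$, there is a randomised protocol with $2T$ rounds and the following properties.*

- *Each round uses $S$ new clients.*
- *Besides the round number, each client downloads only a model $x$ and a statistic $s\in\mathbb R^d$.*
- *Each client uploads one subgradient of its loss, and the server sees only the average.*

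*For every population satisfying Assumptions 1 and 2, its output $\bar x$ satisfies*
$$\mathbb EF(\bar x)-F(x^*)\le GD\Big(\frac{18\beta^2}{T}+4\beta\rho_{ST}\Big).$$

For $\ell_r$ and Schatten-$r$ norms with fixed $1<r<\infty$, $\beta$ is independent of the dimension and $\rho_m=O(m^{-1/\max(r,2)})$ [24]. The error is therefore
$$O\big(GD\,[\,1/T+(ST)^{-1/\max(r,2)}\,]\big).$$
In high dimension, the second term is the optimal centralised rate [26], and the first is optimal by Theorem 3. The server in Theorem 2 comes from a minimax argument, and we do not claim that it is computationally efficient.

## 5 Lower Bounds

The following bounds allow client state, unrestricted downloads, unlimited computation and individually visible uploads.

**Theorem 3.** *There is an absolute constant $C$ such that the following hold for every randomised $T$-round protocol with $S$ clients per round and output in $\mathcal B$.*

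*(a) Let the norm be $\ell_r$, with $1\le r\le\infty$. Suppose each upload has at most $b\ge1$ bits and $d\ge CT^3\ln(2STb)$. Then some population of two $G$-Lipschitz convex losses forces expected error at least $GD/(144T)$.*

*(b) Let the norm be $\ell_\infty$, and let $(\pi_j)$ be a probability vector with $ST\pi_j\ge1$ for all $j$. Then some population of $G$-Lipschitz linear losses with $\sigma_j=G\sqrt{\pi_j}$ forces expected error at least $D\sum_j\sigma_j/(6\sqrt{ST})$.*

Both parts transfer to matrices through the diagonal embedding. Part (b) is the standard argument for sparse data [27], included for completeness.

## 6 Conclusion

For convex Lipschitz losses, a frozen global statistic can replace client state, even when the server computes it from averaged biased gradients alone. FedGBP achieves this explicitly in the geometries of AdaGrad and Shampoo, and Theorem 2 shows that one extra downloaded vector suffices in every norm.

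The results concern a modified local objective, not the original FedGBO update. They require a known bound $G$ and do not optimise local computation. Non-convex losses and the exact dependence on $\beta$ are not settled here.

## Appendix A: Proof of Theorems

### A.1 Convergence of FedGBP

For $Y=\nabla\operatorname{smax}(P)$ and $Y'=\nabla\operatorname{smax}(P')$, let $\mathrm{KL}(Y\|Y')=\operatorname{tr}Y(\ln Y-\ln Y')$. We use two facts:
$$\operatorname{smax}(P')=\operatorname{smax}(P)+\langle Y,P'-P\rangle+8\,\mathrm{KL}(Y\|Y'),\tag{4}$$
$$\mathrm{KL}(Y\|Y')\ge\|Y^{1/2}-Y'^{1/2}\|_F^2.\tag{5}$$
For (4), substitute $8\ln Y=P-\operatorname{smax}(P)I$ and the same identity for $Y'$. For (5), expand in the two eigenbases and apply $a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ to each pair of eigenvalues.

The response $g_{i,t}$ depends only on $f_i$ and the broadcast. It is therefore defined for every client in every round, whether or not that client is sampled. Put $g_{i,0}=0$.

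**Lemma 1** (Client inequality). *Fix a client and drop its index. Let (1) be solved over a closed convex set containing $\mathcal B$. Along every run,*
$$T\big[f(u_T)+\|x_T-u_T\|-f(x^*)\big]\le\sum_{t=1}^T\big[\langle g_t,z_t-x^*\rangle-\langle g_t-g_{t-1},a_t\rangle\big]+\|Q_T\|+8\ln n+4.$$

*Proof.* Define
$$P_t=tA(x_t-u_t)-Q_t,\qquad Y_t=\nabla\operatorname{smax}(P_t),\qquad \Phi_t=tf(u_t)+\operatorname{smax}(P_t).$$
Set $P_0=Q_0=0$ and $a_0=0$, so that $Y_0=I/n$, $A^*Y_0=0$ and $\Phi_0=8\ln n$.

Optimality gives $f(u)\ge f(u_t)+\langle g_t,u-u_t\rangle$ for every feasible $u$. Apply this at $u_{t-1}$ with weight $t-1$, and at $x^*$ with weight one. Add (4) with $P=P_t$ and $P'=P_{t-1}$. Since
$$P_{t-1}-P_t=A\big(tu_t-(t-1)u_{t-1}-z_t\big)+A(a_{t-1})^2,$$
the local models cancel, leaving
$$\Phi_t-\Phi_{t-1}\le f(x^*)+\langle g_t,z_t-x^*\rangle-\langle Y_t,A(a_{t-1})^2\rangle-8e_t^2.\tag{6}$$
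Here $e_t=\|Y_t^{1/2}-Y_{t-1}^{1/2}\|_F$, and we have used (5).

For $t<T$, put $E=A(a_t)$ and $r=\|Y_{t+1}^{1/2}E\|_F$. Note that $\|E\|\le2$ and
$$Y_t-Y_{t-1}=Y_t^{1/2}(Y_t^{1/2}-Y_{t-1}^{1/2})+(Y_t^{1/2}-Y_{t-1}^{1/2})Y_{t-1}^{1/2}.$$
By Cauchy–Schwarz and the triangle inequality,
$$\begin{aligned}\langle g_t-g_{t-1},a_t\rangle&\le e_t\big(\|Y_t^{1/2}E\|_F+\|Y_{t-1}^{1/2}E\|_F\big)\\&\le e_t(2r+4e_{t+1}+2e_t)\\&\le\langle Y_{t+1},A(a_t)^2\rangle+5e_t^2+2e_{t+1}^2.\end{aligned}$$
The sum of these bounds over $t<T$ is covered by the negative terms of (6). The term for $t=T$ is at most $4$. Finally, $\Phi_T\ge Tf(u_T)+T\|x_T-u_T\|-\|Q_T\|$. Summing (6) completes the proof. ∎

**Lemma 2** (Server inequality). *For any received vectors with $\|\hat g_t\|_*\le1$,*
$$\sum_{t=1}^T\big[\langle\hat g_t,z_t-x^*\rangle-\langle\hat g_t-\hat g_{t-1},a_t\rangle\big]\le\tfrac12,$$
*and $I/n\preceq H_t\preceq2TI$ for $t\le T+1$.*

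*Proof.* The square root is operator monotone, so $H_{t+1}\succeq H_t$. Concavity of $V\mapsto\operatorname{tr}V^{1/2}$ gives
$$\operatorname{tr}(H_{t+1}-H_t)\le\tfrac18\|a_t\|_{H_t}^2.\tag{7}$$
Add the three-point inequalities for $w_t$ (compared with $x^*$) and for $z_t$ (compared with $w_t$). The $t$-th summand is then at most
$$\tfrac12\|x^*-w_{t-1}\|_{H_t}^2-\tfrac12\|x^*-w_t\|_{H_t}^2-\tfrac12\|a_t\|_{H_t}^2.$$
Since $A(x^*-w_t)^2\preceq4I$, replacing $H_t$ by $H_{t+1}$ in the middle term costs at most $2\operatorname{tr}(H_{t+1}-H_t)\le\frac14\|a_t\|_{H_t}^2$. The sum therefore telescopes to at most $\frac12\|x^*\|_{H_1}^2\le\frac12$.

Adding the optimality conditions for $z_t$ and $w_t$ also gives $\|a_t\|_{H_t}^2\le\langle\hat g_t-\hat g_{t-1},a_t\rangle\le4$. By (7), $\operatorname{tr}H_{T+1}\le1+T/2\le2T$. ∎

**Lemma 3** (Size of the statistic). $\|Q_{T+1}\|\le16\ell^k$.

*Proof.* Write $V_t=H_t^2$ and $A_t=A(a_t)$. Lemma 2 gives $\ln V_{T+1}-\ln V_1\preceq2\ell I$.

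In the coordinate-wise case, $V_t$ and $A_t^2$ are diagonal. Hence $\ln V_{t+1}-\ln V_t=\ln(I+A_t^2/4)\succeq A_t^2/8$, and the claim follows by summing.

In general, if $0\preceq E\preceq M$ and $M\succ0$, then
$$M^{-1}-(M+E)^{-1}\succeq\tfrac12M^{-1}EM^{-1}.$$
This follows from $1-(1+x)^{-1}\ge x/2$ on $[0,1]$. Apply it with $M=V_t+\lambda I$ and $E=\frac14H_tA_t^2H_t$, and integrate over $\lambda>0$. With $R_{t,\lambda}=H_t(V_t+\lambda I)^{-1}$, we obtain
$$\ln V_{t+1}-\ln V_t\succeq\tfrac18\int_0^\infty R_{t,\lambda}A_t^2R_{t,\lambda}\,d\lambda.$$
So every unit vector $v$ satisfies $\sum_t\int_0^\infty\|A_tR_{t,\lambda}v\|_2^2\,d\lambda\le16\ell$.

Let $\sqrt{\lambda_0}=1/(2n\sqrt T)$ and $\sqrt{\lambda_1}=4T^{3/2}$, and define
$$J_t=\frac1\pi\int_{\lambda_0}^{\lambda_1}\lambda^{-1/2}R_{t,\lambda}\,d\lambda.$$
At an eigenvalue $h\in[1/n,2T]$ of $H_t$, this matrix has eigenvalue
$$\tfrac2\pi\big[\arctan(\sqrt{\lambda_1}/h)-\arctan(\sqrt{\lambda_0}/h)\big].$$
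Thus $\|I-J_t\|\le2/(\pi\sqrt T)$. Also, $\ln(\lambda_1/\lambda_0)=2\ln(8nT^2)\le4\ell$. By Cauchy–Schwarz in $\lambda$,
$$v^\top Q_{T+1}v\le2\sum_t\|A_tJ_tv\|_2^2+2\sum_t\|A_t(I-J_t)v\|_2^2\le\frac{128\ell^2+32}{\pi^2}\le16\ell^2,$$
where the last step uses $\ell\ge\ln4$. ∎

**Proof of Theorem 1.** Let $\bar g_t=\mathbb E_ig_{i,t}$ and $\nu_t=\hat g_t-\bar g_t$, with $\nu_0=0$. Fix the run, average Lemma 1 over the population, and apply Lemmas 2 and 3. With
$$\Delta=\mathbb E_i\big[f_i(u_{i,T})+\|x_T-u_{i,T}\|\big]-F(x^*),$$
this gives
$$T\Delta\le28\ell^k+\sum_t\langle\nu_t,x^*-z_t\rangle+\sum_t\langle\nu_t-\nu_{t-1},a_t\rangle.\tag{8}$$
The first sum has mean zero, because $z_t$ is chosen before the clients of round $t$ are drawn.

For the second sum, concatenate matrices side by side. The matrix $[a_1\cdots a_T]$ has squared operator norm $\|\sum_ta_ta_t^\top\|\le16\ell^k$. The matrix $[\nu_1\cdots\nu_T]$ has nuclear norm $\operatorname{tr}(\sum_t\nu_t\nu_t^\top)^{1/2}$, and $[\nu_0\cdots\nu_{T-1}]$ has no larger nuclear norm. The second sum is therefore at most
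$$8\ell^{k/2}\operatorname{tr}\Big(\sum_t\nu_t\nu_t^\top\Big)^{1/2}.$$
Independent sampling gives $\mathbb E\sum_t\nu_t\nu_t^\top\preceq(T/S)\Sigma$. By concavity, the expectation of this bound is at most $8\ell^{k/2}\sqrt{T/S}\operatorname{tr}\Sigma^{1/2}$.

Assumption 2 implies $F(x_T)-F(x^*)\le\Delta$. Restoring the original units proves (2). ∎

**Proof of Corollary 1.** Inequality (8) and the noise bound did not use Assumption 2. Bounded dissimilarity gives
$$F(u_{i,T})\le f_i(u_{i,T})+\|x_T-u_{i,T}\|-(f_i-F)(x_T).$$
The last term has mean zero over $i$. The final clients are independent of $(x_T,Q_T)$, so convexity of $F$ completes the proof. ∎

**Inexact local training.** Let $Y$ come from the exact solution of (1), and $Y'$ from a $\delta$-accurate one. Optimality and (4) give $8\,\mathrm{KL}(Y\|Y')\le\delta$. The quantum Pinsker inequality then bounds the change in the upload by $\sqrt\delta/2$ in $\|\cdot\|_*$. Lemma 1 still applies to the exact responses, and Lemma 2 to the received ones. The right-hand side of (8) grows by at most $3T\sqrt\delta$, as claimed.

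### A.2 Arbitrary Norms

Let $\mathcal B_*$ be the dual unit ball. For a pair $U=(s,y)$, write $q(U)=\langle s,y\rangle$.

**Lemma 4** (A control function). *There is a convex function $\varphi$ on $\mathbb R^d\times\mathcal B_*$ with $0\le\varphi(s,y)\le4\|s\|^2+4\beta^2$ and*
$$\varphi(U)+\varphi(U')-2\varphi\big(\tfrac{U+U'}2\big)\ge4|q(U-U')|.\tag{9}$$

*Proof.* Define
$$\varphi(s,y)=\inf\ \mathbb E\Big[4\|M_N\|^2+4\beta^2-8\sum_{r=1}^N\big|\mathbb E_{r-1}\langle M_r-M_{r-1},Y_r-Y_{r-1}\rangle\big|\Big].$$
The infimum is over finite martingales $(M_r,Y_r)$ that start at $(s,y)$ and have $Y_r\in\mathcal B_*$. The constant martingale gives the upper bound.

Choose predictable signs $v_r$ that realise the absolute values. The expected sum is then
$$\mathbb E\Big\langle\sum_rv_r(M_r-M_{r-1}),Y_N\Big\rangle\le\beta\big(\mathbb E\|M_N\|^2\big)^{1/2}$$
by (3). Hence $\varphi\ge0$.

Now start at $\theta U+(1-\theta)U'$, jump to $U$ or $U'$ with probabilities $\theta$ and $1-\theta$, and continue almost optimally. This shows that
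$$\varphi\big(\theta U+(1-\theta)U'\big)\le\theta\varphi(U)+(1-\theta)\varphi(U')-8\theta(1-\theta)|q(U-U')|,$$
which gives convexity and (9). ∎

**The protocol.** Subtract constants so that $f_i(0)=0$. The conjugate $f_i^*$ is then non-negative, and its domain lies in $\frac12\mathcal B_*$, where $\varphi$ is continuous. On receiving $(x,s)$ and a weight $\tau>0$, a client uploads
$$y_i(\tau,x,s)\in\arg\min_y\ \tau\big(f_i^*(y)-\langle x,y\rangle\big)+\varphi(s,y),$$
taking the minimiser of least Euclidean norm. This is the dual form of a proximal step, and $y_i$ is a subgradient of $f_i$ at the resulting local model.

Start with $c_0=s_0=0$. Iteration $t=1,\dots,T$ uses two rounds.

1. Request $\tilde y_{i,t}=y_i\big(t,\ c_{t-1}/t,\ s_{t-1}\big)$. Then choose $z_t\in\mathcal B$.
2. Request $y_{i,t}=y_i\big(t+2,\ (c_{t-1}+2z_t)/(t+2),\ s_{t-1}\big)$. Then choose a vector $a_t$.

Draw a new uniform sign $\epsilon_t$, and set $c_t=c_{t-1}+z_t$ and $s_t=s_{t-1}+\epsilon_ta_t$. The output is $\bar x=c_T/(T+1)$. The choices of $z_t$ and $a_t$ are specified below.

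For one client, define
$$\Lambda_t(s,y)=(t+1)f^*(y)-\langle c_t,y\rangle+\varphi(s,y),\qquad \Pi_t(s)=\min_y\Lambda_t(s,y),$$
and let $h_t(y)=f^*(y)-\langle z_t,y\rangle$, so that $\Lambda_t=\Lambda_{t-1}+h_t$.

**Lemma 5** (One iteration). *With $s=s_{t-1}$, for every vector $a$,*
$$\tfrac12\big[\Pi_t(s+a)+\Pi_t(s-a)\big]\ge\Pi_{t-1}(s)+h_t(y_t)+|\langle a,y_t-\tilde y_t\rangle|.$$

*Proof.* The function $\Pi_{t-1}$ is finite and convex. Choose $\xi\in\partial\Pi_{t-1}(s)$ and put
$$\Gamma(s',y)=\Lambda_{t-1}(s',y)-\Pi_{t-1}(s)-\langle\xi,s'-s\rangle\ge0.$$
By construction, $\Gamma(s,\tilde y_t)=0$, and $y_t$ minimises $\Gamma(s,\cdot)+2h_t$. Since $\Gamma-\varphi$ is convex and $\Gamma\ge0$, inequality (9) gives
$$\Gamma(U)+\Gamma(U')\ge4|q(U-U')|.$$

Let $y_\pm$ attain $\Pi_t(s\pm a)$, and put $U_\pm=(s\pm a,y_\pm)$. Compare $U_\pm$ first with $(s,\tilde y_t)$ and then with $(s,y_t)$. The triangle inequality yields
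$$4|\langle a,y_t-\tilde y_t\rangle|\le2\Gamma(U_\pm)+\Gamma(s,y_t).\tag{10}$$
Write $\operatorname{avg}$ for the average over the two signs. The terms in $\xi$ cancel, so
$$\begin{aligned}\operatorname{avg}\Pi_t(s\pm a)-\Pi_{t-1}(s)&=\tfrac12\operatorname{avg}\Gamma(U_\pm)+\tfrac12\operatorname{avg}\big[\Gamma(U_\pm)+2h_t(y_\pm)\big]\\&\ge\tfrac12\operatorname{avg}\Gamma(U_\pm)+\tfrac12\Gamma(s,y_t)+h_t(y_t).\end{aligned}$$
The inequality uses convexity, the fact that the midpoint of $U_+$ and $U_-$ has first coordinate $s$, and the minimality of $y_t$. Applying (10) completes the proof. ∎

**Proof of Theorem 2.** Let $g_t$ and $\tilde g_t$ be the population means of $y_{i,t}$ and $\tilde y_{i,t}$. The server receives $g_t+\nu_t$ and $\tilde g_t+\tilde\nu_t$. We have
$$\Pi_0(0)\ge0,\qquad h_t(y)\ge\langle y,x^*-z_t\rangle-f(x^*),$$
$$\Pi_T(s)\le-(T+1)f(\bar x)+4\|s\|^2+4\beta^2.$$
Sum Lemma 5, average over the population, and use $F(x^*)\ge-\frac12$. For any rule choosing $z_t$ and $a_t$,
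$$(T+1)\,\mathbb E[F(\bar x)-F(x^*)]\le\tfrac12+4\beta^2+4\,\mathbb E\|s_T\|^2+\sum_t\mathbb E\big[\langle g_t,z_t-x^*\rangle-|\langle a_t,g_t-\tilde g_t\rangle|\big].\tag{11}$$

*A Bayesian server.* Suppose the population is drawn from a finitely supported prior. The server rounds each received average to a finite $\eta$-net, so its history takes finitely many values.

Let $\tilde m_t$ and $m_t$ be the conditional means of $x^*$ given this history after the first and second rounds of iteration $t$. The server chooses $z_t=\tilde m_t$ and $a_t=\tilde m_t-m_t$, rounding both means to a finite $\eta$-net of $\mathcal B$. Rounding changes each of the following relations by $O(\eta)$, with constants depending only on $T$ and $\beta$. We omit these terms.

The signs $\epsilon_t,\epsilon_{t+1},\dots$ are independent of the population and of the history before $\epsilon_t$ is drawn. Hence $\tilde m_1,m_1,\tilde m_2,\dots$ remains a martingale in $\mathcal B$ when all signs are revealed at time zero. By (3),
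$$\mathbb E\|s_T\|^2\le\beta^2.$$

Sampling is unbiased, and $a_t$ has conditional mean zero after the first round of iteration $t$. Therefore
$$\mathbb E\langle g_t,z_t-x^*\rangle=\mathbb E\langle g_t+\nu_t,z_t-x^*\rangle=\mathbb E\langle g_t+\nu_t,a_t\rangle=\mathbb E\langle g_t+\nu_t-\tilde g_t-\tilde\nu_t,a_t\rangle.$$
So the sum in (11) is at most $\sum_t\mathbb E\langle\nu_t-\tilde\nu_t,a_t\rangle$.

Take further uniform signs $r_t$, independent of everything else. Then
$$\Big|\sum_t\mathbb E\langle\nu_t,a_t\rangle\Big|=\Big|\mathbb E\Big\langle\sum_tr_t\nu_t,\sum_tr_ta_t\Big\rangle\Big|\le T\rho_{ST}\,\beta.$$
Indeed, given the population and these signs, $\sum_tr_t\nu_t$ is a sum of $ST$ martingale differences of norm at most $1/S$. The other factor is bounded by (3). The same estimate holds for $\tilde\nu_t$.

Substituting in (11) and restoring units bounds the Bayesian error by
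$$GD\big(17\beta^2/T+4\beta\rho_{ST}\big)+O(\eta).$$
Choose $\eta$, independently of the prior, so that the last term is at most $GD\beta^2/T$.

*Removing the prior.* There are finitely many rules mapping rounded histories to rounded choices. Each population thus defines a bounded vector of expected errors, indexed by these rules. We have shown that every convex combination of these vectors has a coordinate no larger than the claimed bound. By the finite-dimensional minimax theorem, some distribution over rules satisfies that bound for every population. The server draws its rule from this distribution. ∎

### A.3 Lower Bounds

**Proof of Theorem 3(a).** In $K$-step pointer chasing, Alice and Bob hold maps $\mathsf a,\mathsf b:[m]\to[m]$. Starting from $u_0^*=1$, set $u_j^*=\mathsf a(u_{j-1}^*)$ for odd $j$ and $u_j^*=\mathsf b(u_{j-1}^*)$ for even $j$. They must compute the parity of $u_K^*$. Every randomised protocol with at most $K-1$ messages and error at most $1/3$, with Alice speaking first, uses $\Omega(m/K)$ bits [28, Corollary 1.3].

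Take $K=2T+4$, and let $m$ be a sufficiently large even multiple of $KSTb$.

For each path $u\in[m]^K$, we construct $x^u,y^u\in\{\pm1\}^d$. Independently for each coordinate, draw $J$ uniformly from $[K]$ and give every prefix an independent uniform sign. The coordinate of $x^u$ is the sign of $(u_1,\dots,u_J)$. The coordinate of $y^u$ is $(-1)^J$ times that sign.

If the longest common prefix of $u$ and $v$ has length $c$, then
$$\mathbb E\,\frac{\langle x^u,y^v\rangle}{d}=\frac1K\sum_{J\le c}(-1)^J=\begin{cases}-1/K,&c\text{ odd},\\0,&c\text{ even}.\end{cases}$$
By Hoeffding's inequality, a deviation of $1/(4K)$ has probability at most $2e^{-d/(32K^2)}$. There are $m^{2K}$ pairs. The assumption on $d$ therefore lets us fix vectors for which every deviation is smaller than $1/(4K)$.

With $u_0=1$, Alice takes all paths that obey her map at odd positions and have $u_K$ odd. Bob takes all paths that obey his map at even positions. Each party's loss is $G$ times the $\ell_r$ distance to the convex hull of its points $Dd^{-1/r}x^u$, all of which lie in $\mathcal B$. The population gives each loss probability $1/2$.

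If $u_K^*$ is odd, both parties hold $u^*$, so $\min_{\mathcal B}F=0$.

If $u_K^*$ is even, each of Alice's paths shares an odd-length prefix with $u^*$, and each of Bob's shares an even-length prefix. Pairing with $y^{u^*}$ and applying Hölder's inequality shows that the hulls are at least $D/(2K)$ apart. At every point, one of the losses is then at least $GD/(4K)$.

Suppose the federated protocol always has expected error at most $GD/(24K)$. Alice and Bob simulate the server and the sampling with public coins, using two messages per round. Each then reports whether their loss at the output is below $GD/(4K)$. By Markov's inequality, this decides the parity with error at most $1/3$. It uses $2T+2$ messages and $O(STb)$ bits, contradicting the choice of $m$. Since $K\le6T$, the claim follows. ∎

**Proof of Theorem 3(b).** Put $m=ST$ and $\gamma_j=1/(4\sqrt{m\pi_j})$, and draw $\theta\in\{\pm1\}^d$ uniformly. A client draws $j\sim\pi$ and a sign $r$ with mean $-\theta_j\gamma_j$. Its loss is $Grx_j$. The error of $x\in\mathcal B$ is
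$$G\sum_j\pi_j\gamma_j(D-\theta_jx_j).$$
Flipping $\theta_j$ changes the law of all $m$ clients by Kullback–Leibler divergence at most $3m\pi_j\gamma_j^2=3/16$. By Pinsker's inequality, the total variation distance is at most $1/3$. Hence every output satisfies $\mathbb E[\theta_jx_j]\le D/3$. The expected error is at least
$$\tfrac23GD\sum_j\pi_j\gamma_j=\frac{D\sum_j\sigma_j}{6\sqrt{ST}}.\qquad∎$$
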